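# How Much Can Back Razor Prune? A Sharp Threshold and a Sixth-Power Law in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Back Razor saves training memory by keeping the forward pass exact and storing only the largest activations for backpropagation. The resulting gradients are biased, and the existing guarantee requires nearly perfect conditioning and leaves an error floor. We ask which pruning ratios allow the unmodified algorithm to fit every dataset, and we answer the question for wide ReLU networks trained in the kernel regime. There is a critical ratio $p^*\approx 94.5\%$. Up to $p^*$, the training loss converges linearly to zero at every depth. Above $p^*$, training diverges on some inputs with one hidden layer, whatever the labels. At 90% sparsity the convergence rate is at least one sixth of that of exact SGD, uniformly over depths and datasets. Deeper networks tolerate much more pruning: with $L$ hidden layers, the fraction of activations that must be kept is $L^{-6}$, up to logarithmic factors.

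## 1 Introduction

Stored activations take up most of the memory needed to fine-tune a network on a small device. Back Razor [1] discards a fraction $p$ of each stored activation vector, removing the entries of smallest magnitude. Its experiments use $p$ as large as 0.99.

The theory does not explain ratios this large. Theorem 1 of [1] requires $pK_a<1$, where $K_a$ is a squared condition number, so at $p=0.9$ it needs $K_a<1.12$. Even then it only reaches a neighborhood of a stationary point. Since magnitude pruning is deterministic, its error need not average out, and training could fail altogether.

In this work we ask: **how much can Back Razor prune before some dataset makes it diverge?** We study fully connected ReLU networks with Gaussian initial weights and squared loss, as the width grows. Our contributions are:

- **A sharp threshold.** Back Razor fits all datasets at all depths if and only if $p\le p^*\approx0.945$. The threshold solves an explicit equation, and the first component to become unstable has degree eight.
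- **A rate comparable to SGD.** Below $p^*$ there is no error floor and no conditioning assumption. The slowdown is bounded independently of depth and data, and is at most six at $p=0.9$.
- **A depth law.** At depth $L$, keeping a fraction $L^{-6}$ of the activations is necessary and sufficient, up to logarithmic factors. The sufficient fraction already gives the rate of exact SGD up to an absolute constant.

## 2 Related Works

### 2.1 Compressed Activations

SWAT [2] and Back Razor [1] prune the activations used in the backward pass. The convergence analyses of ActNN [3] and of Wei et al. [4] concern unbiased compression, so they do not cover magnitude pruning. Kong et al. [5] bound the effect of general forward and backward perturbations in terms of their size. They also give a two-layer example in which top-1 compression prevents convergence. Ahmed and Oyallon [6] bound the one-block error of top-$k$ recomputation.

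For a single linear unit, Back Razor coincides with the M-max update of adaptive filtering [7]. Sethares [8] showed that nonlinear functions of the data can destabilize such filters. We know of no earlier result that locates a critical pruning ratio for a nonlinear network or finds its dependence on depth.

### 2.2 Tangent Kernels

Our reduction to a kernel follows the standard wide-network argument [9, 10], with the potential function of randomized coordinate descent [11]. The idea of pairing a true Jacobian with a surrogate one appears in Eilers et al. [12]. Eamaz [13] proves exact fitting for straight-through training, where the forward pass is rounded.

We use the Hermite calculus of Daniely et al. [14], the singularity analysis applied to ReLU kernels by Chen and Xu [15], and a complex version of the correlation asymptotics of Hayou et al. [16]. The new difficulty is that Back Razor's kernel is not a Gram kernel. Whether it is positive depends on cancellation between layers.

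## 3 Method

### 3.1 Back Razor on a Wide Network

A *dataset* consists of finitely many pairwise non-parallel unit vectors $x_1,\dots,x_N$, in any dimension, with real labels $y_i$. With $\sigma(h)=\sqrt2\max(h,0)$, the network of width $n$ and depth $L\ge1$ is
$$z_0=Bx,\qquad h_{\ell+1}=W_\ell z_\ell/\sqrt n\quad(0\le\ell\le L),\qquad z_\ell=\sigma(h_\ell)\quad(1\le \ell\le L).$$
Its output is the scalar $f=h_{L+1}$. All weights start as independent standard Gaussians. The embedding $B$ is frozen and every $W_\ell$ is trained.

Let $T$ keep the $\lceil(1-p)n\rceil$ entries of largest magnitude, and let $b_\ell=\partial f/\partial h_{\ell+1}$. Back Razor replaces $\nabla_{W_\ell}f=b_\ell z_\ell^\top/\sqrt n$ by
$$\tilde\nabla_{W_\ell}f=b_\ell\,T(z_\ell)^\top/\sqrt n .$$
As in the convolutional experiments of [1], ReLU gates are stored exactly, at one bit each. Hence $b_\ell$ is exact.

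Let $X$ be standard Gaussian, with density $\varphi$ and distribution function $\Phi$. Put
$$\tau=\max(0,\Phi^{-1}(p)),\quad t=\Phi^{-1}\!\big(\tfrac{1+p}2\big),\quad q=\mathbb E[X^2;|X|>\tau],\quad \gamma=\mathbb E[X^2;|X|>t].$$
Here $q$ and $\gamma$ are the fractions of energy kept in a ReLU layer and in the embedding. We have $q/2\le\gamma\le q$, where the first inequality holds because $\{|X|>t\}$ has the most energy among events of probability at most $1-p$.

Each step draws $i$ uniformly and updates
$$W\leftarrow W-\frac{\eta}{\gamma+Lq}\,(f(x_i)-y_i)\,\tilde\nabla f(x_i),\qquad 0<\eta<2 .$$
At large width, this is exactly the range of $\eta$ in which a step shrinks the residual on its own example. Let $\mathbf r_k\in\mathbb R^N$ be the vector of residuals after $k$ steps.

**Definition.** The ratio $p$ is *safe* at depth $L$ if, for every dataset and every $\eta$, $\mathbf r_k\to0$ geometrically with probability tending to one as $n\to\infty$. It is *unsafe* if there are inputs such that, for all labels and every $\eta$, $\sup_k\|\mathbf r_k\|\to\infty$ in probability as $n\to\infty$.

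### 3.2 The Back Razor Kernel

For standard Gaussians $X,Y$ with correlation $\rho$, define
$$\kappa(\rho)=\mathbb E\,\sigma(X)\sigma(Y)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \tilde\kappa(\rho)=\mathbb E\,\sigma(X)\sigma(Y)\mathbf 1_{Y>\tau}.$$
Let $\kappa_j$ be the $j$-th iterate of $\kappa$, with $\kappa_0=\rho$. Set $g_j=\kappa'\circ\kappa_j$ and $D_\ell=\prod_{j=\ell}^{L-1}g_j$. The usual tangent kernel and its Back Razor counterpart are
$$\Theta_L=\sum_{\ell=0}^L\kappa_\ell D_\ell,\qquad \tilde\Theta_L=\gamma\rho D_0+\sum_{\ell=0}^{L-1}\tilde\kappa(\kappa_\ell)D_{\ell+1}.\tag{1}$$
For a dataset, let
$$K=\big(\tilde\Theta_L(x_i\cdot x_j)\big)_{ij},\qquad \lambda_p=\lambda_{\min}(K)/\operatorname{tr}K .$$
Write $[\rho^m]F$ for the $m$-th Taylor coefficient of $F$ at zero. Write $F\succeq G$ if all coefficients of $F-G$ are nonnegative.

**Lemma 1.**

(i) *If $\tilde\Theta_L\succeq0$ and it is not a polynomial, then $\lambda_p>0$ and $p$ is safe. More precisely, let $0<\lambda<\eta(2-\eta)\lambda_p$ and $\varepsilon>0$. There is $C$ such that for all large $n$, with probability at least $1-\varepsilon$,*
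$$\|\mathbf r_k\|^2\le C(1-\lambda)^k\quad\text{for all }k.$$

(ii) *If $\tilde\Theta_L$ has a negative coefficient, then $p$ is unsafe.*

Thus $\lambda_p$ measures the convergence rate, and $\lambda_0$ is the standard rate for exact SGD. Since $\tilde\Theta_L(1)=\gamma+Lq\le q\,\Theta_L(1)$,
$$\tilde\Theta_L\succeq c\,\Theta_L\quad\Longrightarrow\quad\lambda_p\ge(c/q)\lambda_0\ \text{ on every dataset}.\tag{2}$$

### 3.3 Theoretical Results

Write $s=\tau^2$. The equation
$$120\,\gamma=e^{-s/2}\,(s^4-20s^3+90s^2-60s-15)\tag{3}$$
has a unique solution $s^*\in[2,3]$. Let $p^*=\Phi(\sqrt{s^*})$. Evaluating both sides gives $1.59<\sqrt{s^*}<1.60$, so $0.944<p^*<0.946$.

**Theorem 1 (Critical ratio).**

(i) *Every $p\le p^*$ is safe at every depth. Every $p>p^*$ is unsafe at depth one.*

(ii) *For $p<p^*$ there is $c(p)>0$ such that $\lambda_p\ge c(p)\lambda_0$ for all depths and datasets. One may take $c(0.9)=1/6$.*

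**Theorem 2 (Depth law).** *There are absolute constants $c,C>0$ such that, for every $L\ge1$:*

(i) *If $1-p\ge CL^{-6}(\log 2L)^{1/2}$, then $p$ is safe at depth $L$, and $\lambda_p\ge c\lambda_0$ on every dataset.*

(ii) *If $1-p\le cL^{-6}(\log 2L)^{-9/2}$, then $p$ is unsafe at depth $L$.*

The exponent arises as follows, ignoring logarithms. The kernel splits into a positive part of size $1-p$ and an oscillating part of size $\sqrt{1-p}$. The oscillation comes mainly from the first hidden layer, and the gates above that layer damp it by $L^{-3}$. The two parts balance when $1-p=L^{-3}\sqrt{1-p}$. The Appendix gives the proofs.

## 4 Comparison with Reported Experiments

We ran no experiments. In [1], the training curves at 90% sparsity are close to those of full fine-tuning, and a deep network still trains at 99%. Both observations agree qualitatively with Theorems 1 and 2. Those experiments use pre-trained convolutional networks and Adam, so they do not test the value of $p^*$.

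## 5 Conclusion

On wide ReLU networks, Back Razor is safe at all depths exactly up to a sparsity of about 94.5%. At a given depth, the fraction it must keep falls like $L^{-6}$.

The results concern training loss in the kernel regime, starting from random weights. We do not bound the required width or the size of the divergent datasets. The value of $p^*$ assumes a common pruning ratio and step size across layers. Theorem 2 leaves a logarithmic gap, and it counts stored values but not the gate bits.

# Appendix

## A Theory

### A.1 Proof of Lemma 1

We use two published results.

- **Schoenberg's theorem [17].** A continuous function on $[-1,1]$ gives positive semidefinite matrices on spheres of all dimensions if and only if it is a power series with nonnegative summable coefficients.
- **The master theorem of [10], for our network.** Put $v_\ell=W_\ell^\top b_\ell$ and fix finitely many inputs. At initialization, coordinate averages of polynomially bounded functions of $z_0,h_\ell,v_\ell$ $(1\le\ell\le L)$ converge almost surely to centered Gaussian expectations. The three covariances are $\rho$, $\kappa_{\ell-1}(\rho)$ and $D_\ell(\rho)$. In the limit, the backward variables are independent of the forward ones.

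**Linearization.** Consider weights in a Frobenius ball of fixed radius about initialization. The following estimates hold uniformly on the ball, with probability tending to one.

Since $\|W_\ell\|_{\rm op}=O(\sqrt n)$, each $h_\ell$ moves by $O(1)$ in norm. Its limiting coordinate law has no atom at zero, so only $o(n)$ gates change. By the fourth-moment bound, those coordinates carry $o(n)$ of the initial $\|v_\ell\|^2$. Downward induction in $b_{\ell-1}=\sigma'(h_\ell)\odot v_\ell/\sqrt n$ shows that each $b_\ell$ moves by $o(1)$.

The joint empirical laws of the activations converge together with their second moments. The cutoff of $T$ therefore tends to $t$ in the embedding and to $\sqrt2\tau$ in the other layers. The limiting laws have no positive atoms. Hence $\langle z_\ell(x),Tz_\ell(x')\rangle/n$ tends to $\gamma\rho$ for $\ell=0$, and to $\tilde\kappa(\kappa_{\ell-1})$ otherwise.

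For any $W,W'$ in the ball we obtain
$$\langle\nabla f(x_j;W),\tilde\nabla f(x_i;W')\rangle=K_{ji}+o(1),$$
and both gradients have bounded norm. Along a segment $f$ is piecewise polynomial, so we may integrate along a step. With $\eta'=\eta/K_{ii}$,
$$\mathbf r_{k+1}=\mathbf r_k-\eta' r_{k,i}\,(Ke_i+o(1)).\tag{4}$$
If $K$ is invertible and $V(\mathbf r)=\mathbf r^\top K^{-1}\mathbf r$, this gives
$$V(\mathbf r_{k+1})=V(\mathbf r_k)-\eta'(2-\eta)r_{k,i}^2+o(1)\|\mathbf r_k\|^2.\tag{5}$$

The matrices $((x_i\cdot x_j)^m)_{ij}$ are positive semidefinite and tend to the identity. So every non-polynomial series with nonnegative coefficients gives a positive definite matrix. In particular, $\mathbf r_0$ converges in law to a nondegenerate Gaussian with covariance $(\kappa_L(x_i\cdot x_j))_{ij}$.

**Part (i).** Here $K$ is positive definite. Restrict to an event of probability at least $1-\varepsilon/3$ on which $\|\mathbf r_0\|$ is bounded. A step from the ball of radius $R$ then lands in a fixed larger ball, where (5) applies.

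For large $n$, the process $(1-\lambda)^{-k}V(\mathbf r_k)$, stopped on leaving the ball of radius $R$, is a nonnegative supermartingale. With probability at least $1-\varepsilon/3$ it never exceeds $3V(\mathbf r_0)/\varepsilon$. The step lengths then sum to at most a constant independent of $R$. If $R$ exceeds this constant, the process never stops.

**Part (ii).** By Schoenberg's theorem some kernel matrix has a negative principal minor. Restrict to those inputs and perturb them to be pairwise non-parallel. Then $\det K<0$.

Consider (4) without its error term, started at a vector with $V<0$. By (5), $V$ never increases, so $\|\mathbf r_k\|$ stays bounded below. Each step therefore lowers $V$ by a fixed amount with conditional probability at least $1/N$, and $V\to-\infty$ almost surely.

Thus, for almost every index sequence, the initial vectors with bounded orbit form a proper subspace. The Gaussian limit of $\mathbf r_0$ avoids that subspace almost surely. By (4), any fixed number of finite-width residuals converge in law to this recursion. The claim follows. ∎

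### A.2 Proof of Theorem 1

**Hermite coefficients.** In this subsection $m$ ranges over $\{0,1,2,4,6,\dots\}$. We have $\kappa=\sum\alpha_m\rho^m$, where
$$\alpha_0=\tfrac1\pi,\qquad\alpha_1=\tfrac12,\qquad \frac{\alpha_{m+2}}{\alpha_m}=\frac{(m-1)^2}{(m+1)(m+2)}\quad(m\text{ even}).$$
Let $\mathrm{He}_m$ be the monic Hermite polynomials. For $m\ge2$,
$$\int_\tau^\infty x\,\mathrm{He}_m(x)\varphi(x)\,dx=\varphi(\tau)\big(\mathrm{He}_{m-2}(\tau)+\tau \mathrm{He}_{m-1}(\tau)\big).$$
Hence $\tilde\kappa=\sum\alpha_m\beta_m\rho^m$, with $\beta_0=e^{-s/2}$, $\beta_1=q$, and
$$\beta_m=\beta_0R_m,\qquad R_m=\frac{\mathrm{He}_{m-2}(\tau)+\tau \mathrm{He}_{m-1}(\tau)}{\mathrm{He}_{m-2}(0)}\qquad(m\ge2).$$
Explicitly,
$$R_2=1+s,\qquad R_4=1+2s-s^2,\qquad R_6=\tfrac13(s^3-9s^2+9s+3),$$
$$R_8=-\tfrac1{15}(s^4-20s^3+90s^2-60s-15).$$
For $\tau>0$ and $m\ge2$,
$$\frac{d\gamma}{d\tau}=-t^2\varphi(\tau),\qquad \frac{d\beta_m}{d\tau}=-\sqrt{2\pi}\,\tau\varphi(\tau)\frac{\mathrm{He}_m(\tau)}{\mathrm{He}_{m-2}(0)}.\tag{6}$$
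The ratio $\beta_1/\beta_0$ has derivative $2\tau(1-p)/\beta_0\ge0$. It equals $1$ at $s=0$ and exceeds $1.55$ at $s=2$.

For large $m$ we use, with $\nu=m-\frac12>s/4$,
$$|R_m|\le e^{s/4}\sqrt{1+\frac{\nu^2s}{\nu-s/4}}.\tag{7}$$
To prove this, set $w(x)=e^{-x^2/4}\mathrm{He}_{m-1}(x)/((m-1)\mathrm{He}_{m-2}(0))$. Then $w''+(\nu-x^2/4)w=0$. The quantity $w'^2+(\nu-x^2/4)w^2$ equals $1$ at zero and has derivative $-xw^2/2$. Since $R_m=e^{s/4}(w'(\tau)+\nu\tau w(\tau))$, Cauchy–Schwarz gives (7). The right side of (7) increases in $s$, and its ratio to $m$ decreases in $m$.

We also need the following rounded values.

| $s$ | $1-p$ | $t^2$ | $\gamma$ | $\beta_0$ | $\beta_6$ | $\beta_8$ |
|---|---|---|---|---|---|---|
| 2 | 0.0786 | 3.093 | 0.3776 | 0.3679 | −0.858 | −1.987 |
| 2.56 | 0.0548 | 3.688 | 0.2972 | 0.2780 | −1.498 | −2.384 |
| 3 | 0.0416 | 4.150 | 0.2457 | 0.2231 | −1.785 | −2.321 |

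As a polynomial in $s$, $\mathrm{He}_8$ is convex on $[0,3]$, with values $105,-103,60$ at $s=0,2,3$. Likewise $\mathrm{He}_6$ is concave on $[0,5]$, negative at $s=0,4.5$ and positive at $s=2,3$.

**Divergence above $p^*$.** By (1),
$$\tilde\Theta_1=\sum_m\alpha_m(m\gamma+\beta_m)\rho^m.$$

- On $[2,3]$, (6) shows that $8\gamma+\beta_8$ strictly decreases, because $8t^2>24>4\sqrt{6\pi}$. It is positive at $s=2$ and negative at $s=2.56$. Its unique zero is the solution $s^*$ of (3), and it is negative on $(s^*,3]$.
- On $[3,4.5]$, $\beta_6$ falls and then rises, and both endpoint values are below $-1.67$. Since $6\gamma<1.48$, we get $6\gamma+\beta_6<0$.
- For $s\ge4.5$, we have $4\gamma\le4q\le8\varphi(\tau)(\tau+1/\tau)\le1.51(s+1)\beta_0<-\beta_4$.

By Lemma 1(ii), every $p>p^*$ is unsafe at depth one.

**Positivity at every depth.** Formula (1) is linear in $(\gamma,\beta_0,\beta_1,\dots)$, and setting all these numbers to one gives $\Theta_L$. The next lemma treats them as free parameters with $\beta_m=O(m)$.

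**Lemma 2.** *Under either condition below, $\tilde\Theta_L\succeq0$ for all $L\ge1$, and $\tilde\Theta_L$ is not a polynomial.*

(A) *For some $0<\omega\le\gamma$, $\ \omega(m-1)+\beta_m\ge0$ for all $m$.*

(B) *We have $\beta_0>0$ and, after scaling so that $\beta_0=1$,*
$$\gamma\ge1,\qquad8\gamma+\beta_8\ge0,\qquad\beta_m\ge-0.85m\quad(m\ge14),$$
$$(\beta_1,\beta_2,\beta_4,\beta_6,\beta_8,\beta_{10},\beta_{12})\ge(1.5,\ 3,\ -0.5,\ -5.4,\ -8.6,\ -9.9,\ -10.8).$$

*Proof.* Put $\Delta_\ell=\tilde\Theta_\ell-\omega\kappa_\ell$, with $\tilde\Theta_0=\gamma\rho$. Then
$$\Delta_{\ell+1}=\Delta_\ell g_\ell+F(\kappa_\ell),\qquad F(x)=\sum_m\alpha_m\big(\omega(m-1)+\beta_m\big)x^m.$$
Under (A), induction gives $\Delta_L\succeq0$, which suffices.

Under (B), take $\omega=5/4$. The claim for $L=1$ follows from the coefficients $m\gamma+\beta_m$. Only the constant coefficient of $F$ is negative, and $F(1/\pi)>0$. Since $\kappa_\ell(0)\ge1/\pi$ for $\ell\ge1$, we have $F(\kappa_\ell)\succeq0$. It remains to prove $\Delta_2\succeq0$.

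Write $\kappa=\rho/2+E$ with $E$ even, and let $\kappa_+=\kappa-1/\pi$. Condition (B) gives
$$\tilde\Theta_1\succeq\kappa+\tfrac12\kappa_++\tfrac12\rho+P,\qquad P=3.5\alpha_2\rho^2-\sum_{m=6,8,10,12}d_m\alpha_m\rho^m,$$
with $(d_6,d_8,d_{10},d_{12})=(0.9,1.5,1.4,0.3)$.

We claim $PE\succeq0$. In even degree $k\ge6$, the ratio $\alpha_m\alpha_{k-m}/(\alpha_2\alpha_{k-2})$ is at most $1.23$ for $m=k\le12$, and equals $1$ for $m=k-2$. For $6\le m\le k-4$, log-convexity of $(\alpha_2,\alpha_4,\dots)$ bounds it by $\alpha_4\alpha_6/(\alpha_2\alpha_8)<0.19$. The claim follows from
$$1.23(1.5)+1.4+0.19(0.9+0.3)<3.5.$$
Consequently
$$(\rho/2+P)\kappa^2\succeq\rho^2(2E+P)/4+(\rho+E)PE\succeq0.$$
Also $2\kappa_+\kappa\succeq\kappa^2-\pi^{-2}$. So for $m\ge4$,
$$\tilde\Theta_1\kappa^{m-1}\succeq\tfrac54\kappa^m-\tfrac1{4\pi^2}\kappa^{m-2}.$$
Insert this into
$$\Delta_2=\sum_m\alpha_m\big[m\tilde\Theta_1\kappa^{m-1}+(\beta_m-\tfrac54)\kappa^m\big].$$
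The terms $m=0,1$ sum to at least $\tilde\Theta_1/2-1/(4\pi)\succeq0$. The weight of $\kappa^2$ is at least $1.75\alpha_2-\alpha_4/\pi^2>0$. For even $m\ge4$, the weight of $\kappa^m$ is
$$\alpha_m\Big[\tfrac54(m-1)+\beta_m-\frac{(m-1)^2}{4\pi^2(m+1)}\Big],$$
which is positive by (B). The tightest case is $m=8$, where $8.75-8.6-0.138>0$. ∎

Apply Lemma 2 to the parameters $\gamma-c$ and $\beta_m-c$. Whenever it applies, it yields $\tilde\Theta_L\succeq c\,\Theta_L$ for all $L$.

*Case $s\le2$.* The numbers $\gamma,\beta_0,\beta_1$ exceed $0.36$, and $\beta_2,\beta_4>0$. By (6), $\beta_6$ and $\beta_8$ rise and then fall, so $\beta_6>-0.86$ and $\beta_8>-1.99$. For $m\ge10$, (7) and $se^{-s/2}\le2/e$ give
$$\beta_m^2\le1+\frac{2\nu^2}{e(m-1)}\le\big(0.33(m-1)\big)^2.$$
So (A) holds with $c=0.01$ and $\omega=0.35$.

At $p=0.9$ we have $s\approx1.6424$, $\gamma\approx0.4393$, $\beta_0\approx0.4399$ and $q\approx0.6498$. Here (7) gives $|\beta_m|\le0.28m$ for $m\ge10$. So (A) holds with $c=0.11$ and $\omega=0.329$, and $c/q>1/6$.

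*Case $2<s\le s^*$.* On $[2,2.56]$,
$$\frac{d(\gamma-\beta_0)}{d\tau}=(\sqrt{2\pi}\,\tau-t^2)\varphi(\tau)\ge-0.15\varphi(\tau).$$
Hence $\gamma-\beta_0>0.009-0.15(0.024)>0$. The polynomials $R_4,R_6,R_8$ decrease on this interval, and their final values exceed $-0.44,-5.39,-8.58$. Bound (7) gives $|R_{10}|<9.87$, $|R_{12}|<10.76$ and $|R_m|<0.83m$ for $m\ge14$.

So (B) holds with $c=0$. For $s<s^*$ all its inequalities are strict, and it also holds for some $c>0$. Lemma 1(i) and (2) finish the proof. ∎

### A.3 Iterates of the ReLU Kernel

From here on, $m$ is any nonnegative integer and all implied constants are absolute. Let $\mathbb D$ be the open unit disc and $\mathbb D_+=\{\rho\in\mathbb D:\operatorname{Re}\rho\ge-\frac12\}$. Since $|\kappa-1/\pi|\le1-1/\pi$ on $\mathbb D$, we have $\kappa(\mathbb D)\subset\mathbb D_+$. Define
$$\delta=|1-\rho|^{1/2},\qquad H(\rho)=\operatorname{Re}\frac1{1-\rho}-\frac12=\frac{1-|\rho|^2}{2|1-\rho|^2}.$$

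**Lemma 3.** *For some $\epsilon>0$, all $\kappa_j$ and $g_j$ are analytic on $\Omega=\{|\rho|<1+\epsilon\}\setminus\{x\in\mathbb R:|x|\ge1\}$, and:*

(a) *$|1-\kappa_j|^{-1/2}\asymp j+1/\delta$ on $\Omega$.*

(b) *$|\kappa_j'|\lesssim(1+j\delta)^{-3}$ on $\Omega$, with $\asymp$ on $\mathbb D_+$.*

(c) *$H(\kappa_j)\gtrsim|1-\kappa_j|^{-1/2}$ on $\mathbb D$, for $j\ge1$.*

(d) *$[\rho^m]g_j\asymp m^{-1/2}/(m+j^2)$, for $j,m\ge1$.*

*Proof.* With $\rho=\cos\theta$, we have $1-\kappa=\theta^2/2-\theta^3/(3\pi)+O(\theta^4)$. In the coordinate $w=3\pi/\theta$, the map $\kappa$ becomes
$$w\mapsto w+1+\psi(1/w),$$
where $\psi$ is analytic near zero, real on the real axis, and $\psi(0)=0$.

For large $w_*$, the region $\{\operatorname{Re}w\ge0,\ \operatorname{Re}w+|\operatorname{Im}w|\ge w_*\}$ is invariant. It corresponds to a slit neighborhood $\mathcal N$ of $\rho=1$, including both edges of the slit. Its orbits satisfy $|w_j|\asymp|w_0|+j$. Each step multiplies the derivative, and also the imaginary part, by $1+O(|w_j|^{-2})$. Hence
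$$|dw_j/dw_0|\asymp1,\qquad\operatorname{Im}w_j\asymp\operatorname{Im}w_0 .$$
This proves (a) on $\mathcal N$. It also proves (b) there, because
$$\kappa_j'=\frac{\sin\theta_j}{\sin\theta_0}\,\frac{w_0^2}{w_j^2}\,\frac{dw_j}{dw_0}.$$

Since $\alpha_0,\alpha_1>0$ and $\sum\alpha_m=1$, we have $|\kappa|<1$ on $\overline{\mathbb D}\setminus\{1\}$. So for small $\epsilon$, $\kappa$ maps $\Omega\setminus\mathcal N$ into a compact subset of $\mathbb D$. On $\mathbb D$ we have $|\kappa_j-\kappa_j(0)|\le1-\kappa_j(0)\to0$. These orbits therefore lie in $\mathcal N$ after a fixed number of steps, at points with $|w|\asymp1$. Also $\kappa'=1-\theta/\pi$ has no zero on $\overline{\mathbb D_+}$. This proves (a) and (b) everywhere.

For (c) it suffices to take $j=1$. Near $\rho=1$,
$$\frac1{1-\kappa}=\frac1{1-\rho}+\frac{2\sqrt2}{3\pi\sqrt{1-\rho}}+O(1),$$
and $|\arg\sqrt{1-\rho}|\le\pi/4$ on $\mathbb D$. Taking real parts gives (c) near $1$. Elsewhere it follows from compactness.

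For (d), apply Cauchy's formula to $g_j-g_j(0)$ along $\partial\Omega$. On the upper edge of the right slit, at $\rho=1+v$, we have $g_j=1-3/w_j$, and $w_0$ is imaginary with $\operatorname{Im}w_0\asymp v^{-1/2}$. This slit contributes
$$\frac1\pi\int_0^\epsilon\frac{\operatorname{Im}g_j\,dv}{(1+v)^{m+1}}\asymp\int_0^\epsilon\frac{\sqrt v\,dv}{(1+j\sqrt v)^2(1+v)^{m+1}}\asymp\frac{m^{-1/2}}{m+j^2}.$$
Away from $\rho=1$, (a) and (b) give $|g_j'|=|g_{j-1}'(\kappa)\kappa'|\lesssim j^{-2}|1+\rho|^{1/2}$. The left slit and the outer circle therefore contribute $O(j^{-2}m^{-5/2})$. This is $O(1/m)$ times the main term, which proves (d) except for the lower bound at boundedly many $m$.

For those $m$, note that $g_1$ and $\kappa_2$ have all coefficients positive. For $j\ge2$,
$$g_j\succeq g_{j-2}'(\kappa_2(0))\,(\kappa_2-\kappa_2(0)),\qquad g_{j-2}'(\kappa_2(0))\asymp j^{-2}.\qquad∎$$

### A.4 Proof of Theorem 2

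For $s\le2$, Section A.2 gives $\tilde\Theta_L\succeq0.01\,\Theta_L$. So assume $s>2$, and put $A=se^{-s/4}$. Gaussian tail estimates give
$$q\asymp\sqrt s\,e^{-s/2},\qquad(A/q)^2\asymp\frac{\sqrt s}{1-p},\qquad s\asymp\log\frac1{1-p}.\tag{8}$$

**Splitting the kernel.** The odd part of $\tilde\kappa$ is $q\rho/2$. So $\tilde\kappa=q\rho+\xi$, where $\xi(\rho)=\tilde\kappa(-\rho)$. Therefore $\tilde\Theta_L=S+\mathcal E$, with
$$S=\gamma\rho D_0+qM,\qquad M=\sum_{\ell<L}\kappa_\ell D_{\ell+1},\qquad\mathcal E=\sum_{\ell<L}\mathcal E_\ell,\qquad\mathcal E_\ell=\xi(\kappa_\ell)D_{\ell+1}.$$
Note that $S\succeq0$. Gaussian integration by parts gives
$$\tilde\kappa'(\rho)=2\,\mathbb P(X>0,Y>\tau)+2\tau\varphi(\tau)\,\Phi\big(\rho\tau/\sqrt{1-\rho^2}\big).$$
Hence $\xi(1)=\xi'(1)=0$, and
$$\xi''(\rho)=\frac1{\pi\sqrt{1-\rho^2}}\Big(1+\frac s{1-\rho^2}\Big)\exp\Big(-\frac s{2(1-\rho^2)}\Big).\tag{9}$$

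**Pointwise bounds.** We have $2\operatorname{Re}(1-\rho^2)^{-1}=1+H(\rho)+H(-\rho)$. On $\mathbb D_+$, (9) therefore gives the case $i=2$ of
$$|\xi^{(i)}(\rho)|\lesssim A\,|1-\rho|^{1/2-i}e^{-sH(\rho)/4},\qquad i=0,1,2.\tag{10}$$
On the segment $\rho_v=1-v(1-\rho)$, $0<v\le1$, we have $H(\rho_v)\ge H(\rho)+(1/v-1)/2$. Also $\int_0^1v^{-3/2}e^{-s(1/v-1)/8}dv\le8/s$. Integrating from $1$ proves (10) for $i=0,1$, with an extra factor $1/s$.

Let $G_j=\kappa_j'\circ\kappa=\kappa_{j+1}'/\kappa'$, so that $\mathcal E_\ell=(\xi G_{L-1-\ell})\circ\kappa_\ell$. Use Lemma 3(b) and Cauchy's estimates on discs of radius $c|1-\rho|$ inside $\Omega$. On $\mathbb D_+$ they give, for $i\le2$,
$$|(\xi G_j)^{(i)}(\rho)|\lesssim A\,|1-\rho|^{1/2-i}e^{-sH(\rho)/4}(1+j\delta)^{-3}.\tag{11}$$
This bounds $\mathcal E_0$ on the right half of the disc.

On the left half, $\kappa$ takes values in a compact subset of $\mathbb D$. So there $|G_{L-1}|+|G_{L-1}'|\lesssim L^{-3}$ and $|G_{L-1}''|\lesssim L^{-3}|1+\rho|^{-1/2}$. Using $\xi(\rho)=\xi(-\rho)-q\rho$ and $q\lesssim A$, we get
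$$|\mathcal E_0''|\lesssim AL^{-3}\big(|1+\rho|^{-3/2}e^{-H(-\rho)/4}+|1+\rho|^{-1/2}\big).\tag{12}$$

For $\ell\ge1$ and $\rho\in\mathbb D$, put $u=|1-\kappa_\ell|^{-1/2}$. Lemma 3 gives $H(\kappa_\ell)\gtrsim u\gtrsim\ell$. Moreover,
$$|\kappa_\ell'|\le1,\qquad|\kappa_\ell''|\le\sum_{j<\ell}|\kappa''(\kappa_j)|\lesssim\ell u\,|1+\rho|^{-1/2},\qquad(1+j/u)^{-3}\lesssim\frac{u^3}{(j+1)^3}.$$
The exponential in (11) absorbs every fixed power of $u$. Summing $e^{-cs\ell}(L-\ell)^{-3}$ over $\ell$ yields
$$\sum_{\ell\ge1}|\mathcal E_\ell^{(i)}(\rho)|\lesssim AL^{-3}e^{-cs}|1+\rho|^{-1/2},\qquad i\le2.\tag{13}$$

**Proof of (i).** With $C$ large, the hypothesis forces $L\ge8$. For $m\ge1$ set
$$\mu_m=\frac{L^2m^{-1/2}}{m+L^2}.$$

*The positive part.* Take $L/2\le\ell\le3L/4$. Then $\kappa_{\ell-1}\succeq1/\pi$, and $D_\ell(0)=\kappa_L'(0)/\kappa_\ell'(0)\gtrsim1$. Also
$$[\rho^m]D_\ell\ge D_\ell(0)\sum_{j=\ell}^{L-1}[\rho^m]g_j.$$
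Summing over $\ell$ and using Lemma 3(d) gives $[\rho^m]M\gtrsim\mu_m$.

*The error.* For $m\ge2$, apply Cauchy's formula to $\mathcal E''$ on the circle $|\rho|=1-1/m$. There $H(\pm\rho)\ge1/(2m|1\mp\rho|^2)$. The left half of the circle and the terms $\ell\ge1$ contribute $O(AL^{-3}m^{1/4})$, by (12) and (13). By (11), the rest is at most a constant times
$$A\int_0^\infty x^{-3/2}\min(1,L^{-3}x^{-3/2})\,e^{-c/(mx^2)}\,dx\lesssim A\min(m^{1/4},L^{-3}m).$$
Dividing by $m(m-1)$,
$$|[\rho^m]\mathcal E|\lesssim A\min(m^{-7/4},L^{-3}m^{-1})\lesssim AL^{-3}\mu_m .$$
The last step uses $m^{-1}\lesssim\mu_m$ for $m\le L^4$, and $m^{-7/4}\lesssim L^{-3}\mu_m$ for $m\ge L^4$. For $m=1$, the same bound follows from (11) and (13) at $\rho=0$. For $m=0$, we have $\mathcal E(0)\ge0$ because $\xi\ge0$ on $[-1,1]$.

By (8), the hypothesis makes $AL^{-3}/q$ as small as we wish once $C$ is large. Then $\mathcal E\succeq-qM/2$, and so
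$$\tilde\Theta_L\succeq\tfrac q2(\rho D_0+M).\tag{14}$$

*Comparison with exact SGD.* On $[1/\pi,1)$ we have $\kappa^{(i)}\le\pi\kappa^{(i+1)}$ for all $i$. For $i=0,1$ this follows from $\kappa,\kappa'\le1$, $\kappa'\ge1/2$ and $\kappa''\ge1/\pi$. For larger orders, differentiate $(1-x^2)\kappa'''=x\kappa''$ to get
$$(1-x^2)\kappa^{(i+3)}=(2i+1)x\kappa^{(i+2)}+i^2\kappa^{(i+1)}\ge x\kappa^{(i+2)}.$$
Expanding about $\kappa_{\ell-1}(0)$ gives $\kappa_\ell\preceq\pi g_{\ell-1}$ for $\ell\ge2$. Hence $\kappa_\ell D_\ell\preceq\pi D_{\ell-1}$. Also $\kappa\preceq1+\rho\kappa'$, so $\kappa D_1\preceq D_1+\rho D_0$. Therefore
$$\Theta_L\preceq2\rho D_0+(1+\pi)\sum_{\ell=1}^{L-1}D_\ell.$$
For $\ell\ge2$ we have $D_\ell\preceq\pi\kappa_{\ell-1}D_\ell$, which is $\pi$ times a term of $M$. Lemma 3(d) gives $g_1\preceq C'(1+\rho g_1)$, so $D_1\preceq C'(D_2+\rho D_1)$.

It follows that $\Theta_L\preceq C''(\rho D_0+M)$. With (14), this gives $\tilde\Theta_L\succeq cq\,\Theta_L$. Lemma 1(i) and (2) prove (i).

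**Proof of (ii).** With $c$ small, the hypothesis makes $s$ larger than any prescribed constant. Suppose $\tilde\Theta_L\succeq0$, and put $y=1-1/s$. Both $\tilde\Theta_L''$ and $S''$ have nonnegative coefficients, so
$$|\mathcal E''(\mathrm iy)|\le\tilde\Theta_L''(y)+S''(y)\le2S''(y)+|\mathcal E''(y)|.\tag{15}$$

By (9), $|\xi''(\mathrm iy)|\asymp A$, whereas $\xi(\mathrm iy)$ and $\xi'(\mathrm iy)$ are $O(A/s)$. By Lemma 3(b), $|G_{L-1}(\mathrm iy)|\asymp L^{-3}$, and its first two derivatives there are $O(L^{-3})$. With (13), this gives $|\mathcal E''(\mathrm iy)|\gtrsim AL^{-3}$ for large $s$.

At the real point, $H(y)=s-\frac12$. So (11) and (13) give $|\mathcal E''(y)|=o(AL^{-3})$ as $s\to\infty$, uniformly in $L$.

It remains to bound $S''(y)$. For real $0\le\rho<1$, Lemma 3 gives
$$D_\ell\asymp\Big(\frac{1+\ell\delta}{1+L\delta}\Big)^3,\qquad g_j'\asymp\frac1{\delta(1+j\delta)^2},\qquad D_\ell'\le2D_\ell\sum_{j=\ell}^{L-1}g_j'\lesssim\frac L{\delta(1+L\delta)^2}.$$
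Hence $S'\le q\big(1+\sum_{\ell<L}(\kappa_\ell'+D_\ell')\big)\lesssim q\delta^{-3}$. Since $S''$ is increasing,
$$S''(y)\le2s\,S'\big(1-\tfrac1{2s}\big)\lesssim qs^{5/2}.$$

Now (15) gives $A/q\lesssim s^{5/2}L^3$. By (8), this implies $s\lesssim\log2L$ and
$$1-p\gtrsim L^{-6}s^{-9/2}\gtrsim L^{-6}(\log2L)^{-9/2}.$$
For small $c$ this contradicts the hypothesis. So $\tilde\Theta_L$ has a negative coefficient, and $p$ is unsafe by Lemma 1(ii). ∎
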